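# Beating the Best Heuristic with Nogoods from Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for constraint satisfaction choose a variable ordering heuristic at each restart, and are judged against the best heuristic in their pool. But the runs share nogoods, so a pool can outperform all of its members. We ask by how much, taking as reference the smallest search tree that *any* heuristic could build without restarts. We consider MAC with binary branching and unminimized nogoods from restarts, on unsatisfiable instances with $n$ variables, and we count decisions. With $K$ static heuristics, the gain is at most $\binom{n+K-2}{K-1}$, whatever the learner and the restart scheme. On suitable instances and pools, the *Adaptive Single Tournament* (AST) attains this bound up to a factor $2^{O(K)}$, for any fixed cutoff unit of at least four and $n/K$ large enough. For fixed $K$, the largest possible gain is therefore $\Theta(n^{K-1})$. One dynamic heuristic removes this limit. Using only `lex` and `dom`, AST refutes a specially built family with polynomial-size domains in $O(n^4)$ decisions, while every search tree has size $2^{\Omega(n)}$.

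## 1 Introduction

A backtracking solver proves that an instance of the Constraint Satisfaction Problem (CSP) has no solution by building a search tree in which every leaf fails. The size of this tree depends heavily on the *variable ordering heuristic*, and no known heuristic is best on all instances. Solvers therefore offer a pool of candidates.

Restarts give an opportunity to choose among them online. Wattez *et al.* [2020] let a bandit algorithm select the heuristic of each run. Koriche *et al.* [2022] recast the task as *best heuristic identification*, and address it with the Adaptive Single Tournament (AST), which plays knockout matches along Luby's restart sequence. They present the *Virtual Best Solver* (VBS), which uses the best single heuristic on all runs, as the natural top of their ranking.

Their solver also records *nogoods* at each restart [Lecoutre *et al.*, 2007]. A heuristic that loses every match thus still leaves something behind for the winner, and the VBS need not be a ceiling. This raises a question:

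*How much can a pool of heuristics that share restart nogoods gain over the best heuristic, and even over the best possible search tree?*

Gains from cooperation have been observed experimentally. Terrioux [2001] reports superlinear speed-ups for parallel solvers that use different orderings and exchange nogoods, and Ringwelski and Hamadi [2005] obtain large gains in distributed search. The closest theoretical results concern two extremes of clause learning. With one static ordering, restarts add no power [Li *et al.*, 2020, Theorem 17]. With branching and restarts chosen by an oracle, learning the negation of the current decisions is exponentially stronger than tree search, an observation that the same authors credit to Robere. More recently, Samar *et al.* [2026] separated a deterministic clause-learning solver from tree search, using conflict analysis, activity scores and a restart after each conflict. None of these results says what a pool of a given size can achieve.

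We answer this question for static heuristics, up to a factor $2^{O(K)}$. For a pool of fixed size, each additional heuristic multiplies the largest possible gain by $\Theta(n)$, and AST realizes this gain with its own reward function. We then show that a pool made of the two most elementary heuristics, `lex` and `dom`, is exponentially stronger than tree search. This separation is deterministic, uses Luby's sequence, and needs neither conflict analysis nor scores. On the other hand, its instances are built for the purpose and have non-Boolean domains, whereas Samar *et al.* treat a classical Boolean family.

Section 2 describes the solver. Static pools are examined in Section 3, and the pool $\{\texttt{lex},\texttt{dom}\}$ in Section 4. Section 5 gives some perspectives. All proofs are in the appendix.

## 2 Search with Restarts

### 2.1 Trees and Nogoods

We write $[n]$ for $\{1,\dots,n\}$. Throughout, $P$ is an unsatisfiable CSP instance with $n$ variables. A *state* $D$ gives each variable $x$ a nonempty subset $D(x)$ of its domain, and is identified with the set of complete assignments it allows. The variable $x$ is *fixed* if $|D(x)|=1$. A constraint is *entailed* in $D$ if all assignments in $D$ satisfy it. It is *generalized arc consistent* (GAC) in $D$ if each remaining value extends to an assignment in $D$ that satisfies it. A *nogood* is a constraint forbidding a conjunction of assignments $x=v$ to distinct variables. *Propagation* returns the largest substate in which all constraints and recorded nogoods are GAC, and *fails* if there is none.

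The MAC algorithm [Sabin and Freuder, 1994] propagates at each node of a binary tree. At a node that does not fail, it takes a *decision* $(x,v)$, with $x$ unfixed and $v\in D(x)$. The left child adds $x=v$ and the right child adds $x\ne v$. We denote by $\mathrm{opt}(P)$ the least number of decisions in a tree that uses no nogoods and whose leaves all fail.

A *run* explores a tree depth-first, left child first. Nodes that have been generated but not yet visited are *pending*. If none remains, $P$ is refuted. Otherwise, the run stops when its number of failures reaches the *cutoff*, and the next pending node $\nu$ is then a right child. For a left child $\lambda$, let $\Delta(\lambda)$ be the set of assignments on the left edges of the path to $\lambda$. The solver records $\Delta(\lambda)$ for each left child $\lambda$ whose sibling is on the path to $\nu$. These are the reduced nld-nogoods of [Lecoutre *et al.*, 2007], without minimization. They are kept for all later runs.

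The *cost* $S$ of an execution is its total number of decisions, including those repeated after restarts. Its *gain* is $\mathrm{opt}(P)/S$.

### 2.2 Heuristics and Tournaments

A heuristic is *memoryless* if its decision depends only on the current state. It is *static* if it takes the first unfixed variable in a fixed order, and the first remaining value in a fixed order of that variable's domain. The heuristic `lex` is static and follows the order in which variables are declared. The heuristic `dom` [Haralick and Elliott, 1980] is memoryless: it takes an unfixed variable of smallest domain, breaking ties by the order of declaration. Both try the smallest value first.

For a single such heuristic, nogoods merely allow the search to resume.

**Proposition 1.** *If all runs use the same memoryless heuristic, the cost is at least the number of decisions in its tree without restarts. In particular, the VBS of any pool of memoryless heuristics costs at least $\mathrm{opt}(P)$.*

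AST [Koriche *et al.*, 2022] relies on the shape of the sequence of Luby *et al.* [1993]. The first $2^{l+1}-1$ *trials* are the nodes, in postorder, of a complete binary tree with layers $0,\dots,l$, where layer $0$ holds the leaves. A trial in layer $j$ consists of $m$ runs with cutoff $u2^j$, for parameters $m$ and $u$. These trials thus allow

$$um\,(l+1)\,2^l \tag{1}$$

failures in total. The leaves are divided into consecutive groups of $K$, and each group plays every heuristic once. An internal trial compares the heuristics played at its two children, and plays the one whose latest reward is higher.

The reward is the normalized *pruned tree size*. Call a node *terminal* if both of its children fail during the run. On Boolean instances, the reward is an increasing function of

$$\sum_{\mu\text{ terminal}} 2^{\,\text{number of variables unfixed at }\mu}. \tag{2}$$

An empty sum receives the lowest reward. The experiments of Koriche *et al.* use $u=150$ and $m\le16$.

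## 3 Pools of Static Heuristics

### 3.1 A Limit on the Gain

How much can a static heuristic pass on to the others? The nogoods of one run form a chain [Lee *et al.*, 2016]. For a static heuristic, all runs together are summarized by a single branch, the furthest one reached so far. A search tree can do without these nogoods by determining where the current assignment leaves that branch. Doing so for the $K-1$ inactive heuristics gives a bound that depends neither on the domain sizes nor on the number of restarts.

**Proposition 2.** *Suppose that an execution refutes $P$ at cost $S$, and that its runs can be partitioned into $K$ classes. Suppose that each class is either a set of runs using the same static heuristic, or a single run using an arbitrary heuristic. Then, whatever the cutoffs and the order of the runs,*

$$\mathrm{opt}(P)\le\binom{n+K-2}{K-1}\,S .$$

Thus two static heuristics gain at most a factor $n$. For $2\le K\le n$, the bound is at most $(11n/K)^{K-1}$. The second kind of class covers learners that commit early.

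**Corollary 1.** *The same bound holds for any execution that uses memoryless heuristics and changes heuristic at most $K-1$ times.*

### 3.2 Reaching the Limit

Let $r=K-1$, $w=\lfloor n/(22r)\rfloor$ and $g=rw$. We use disjoint blocks of Boolean variables: $Y_1,\dots,Y_r$ of size $w$, and $V,X,U,W$ of respective sizes $g,3g,5g,12g$. The other $n-22g$ variables are unconstrained. Write $\Sigma B$ for the sum of a block $B$, and $Y_i=0$ when all variables of $Y_i$ are zero. There is one constraint for each of the following formulas, with $0\le j\le r$, $i\in[r]$ and $b\in\{0,1\}$:

$$\Sigma X\equiv j \pmod K\ \Rightarrow\ Y_{\max(j,1)}=0, \tag{3}$$

$$Y_i=0\ \Rightarrow\ \Sigma V\equiv b \pmod 2, \tag{4}$$

$$\Sigma U\equiv b \pmod 2,\qquad \Sigma W\equiv b \pmod 2. \tag{5}$$

These constraints have large arity, but each can be propagated in polynomial time. The order of the heuristic $h_0$ begins with $X,U$. For $i\in[r]$, the order of $h_i$ begins with $Y_i,V,W$. All heuristics try $0$ first.

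Each $h_i$ soon records the nogood $Y_i=0$, and then gets lost in $W$. Given these $r$ nogoods, $h_0$ refutes the instance by enumerating $X$ once. A search tree cannot express that $Y_i$ contains a one without saying where, so it essentially has to enumerate $X$ about $w^r$ times. The blocks $U$ and $W$ serve as traps, in the spirit of [Vinyals, 2020].

**Proposition 3.** *Let $u\ge4$, $m\ge1$, $K\ge2$ and $n\ge22K\max\{16,\lceil\log_2(12um)\rceil\}$. On the above instance, AST with the pool $\{h_0,\dots,h_{K-1}\}$ and the pruned tree size reward has gain at least*

$$\frac1{240\,um}\left(\frac n{48K}\right)^{K-1}.$$

By Propositions 2 and 3, the largest gain of $K$ static heuristics is $\Theta(n^{K-1})$ for each fixed $K$. It is $(n/K)^{K-1}2^{\pm O(K)}$ for all $K$ up to a constant fraction of $n$.

## 4 A Pool with One Dynamic Heuristic

Does the limit extend to memoryless heuristics, as Proposition 1 might suggest? It does not. A unary nogood recorded by `lex` changes the domain sizes at the root, and can send `dom` to another part of the instance. In this way, `dom` successively plays the roles of many static heuristics.

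Our instance is a pointer version of the pebbling contradictions of [Ben-Sasson *et al.*, 2004], with additional constraints that steer `dom`. Let $d=N^3$. The $n=3N+2$ variables are declared in the order

$$s,\ z,\ x_N,y_N,p_N,\ \dots,\ x_1,y_1,p_1 .$$

The domain of $s$ is $\{2,\dots,N+d\}$, that of $z$ and each $p_i$ is $[d+1]$, and that of each $x_i$ and $y_i$ is $\{0,\dots,d\}$. *Block* $i$ consists of $x_i,y_i,p_i$, and $Z_i$ stands for $x_i=y_i=0$. Each of the following implications is one constraint:

$$s=i\Rightarrow Z_i\quad(2\le i\le N),\qquad s>N\Rightarrow Z_1, \tag{6}$$

$$Z_i\Rightarrow p_i<i\quad(i\in[N]),\qquad Z_i\wedge p_i=j\Rightarrow Z_j\quad(1\le j<i\le N), \tag{7}$$

$$x_i=d\Rightarrow s<i,\qquad y_i=d\Rightarrow s<i\quad(i\in[N]). \tag{8}$$

By (6) some block is zero, and by (7) each zero block points to a lower zero block. The instance is therefore unsatisfiable. During search, `dom` refutes $Z_i$, which allows `lex` to remove the value $i$ from $s$. By (8), this turns `dom` towards block $i+1$.

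**Proposition 4.** *Fix $u,m\ge1$. For $N$ large enough, AST with the pool $\{\mathtt{lex},\mathtt{dom}\}$ and any reward function refutes the above instance $P$ at cost $O(n^4)$, whereas $\mathrm{opt}(P)\ge2^{\lfloor N/2\rfloor-1}-1$.*

Since $\binom{n+K-2}{K-1}=2^{o(n)}$ when $K=o(n)$, the previous results give the following consequence.

**Corollary 2.** *On these instances, a cost of at least $2^{(1/6-o(1))n}$ is incurred by the VBS of any pool of memoryless heuristics, by any learner using $o(n)$ static heuristics, and by any learner that switches $o(n)$ times among memoryless heuristics.*

Here, a learner that is told the best heuristic in advance and commits to it is exponentially slower than AST. The success of AST is guaranteed by its exploration runs alone.

## 5 Conclusion

When restart nogoods are shared, the best heuristic does not bound the performance of a pool. A fixed number $K$ of static heuristics can beat the optimal search tree by a factor of order $n^{K-1}$ and no more, while `lex` and `dom` together can beat it exponentially. AST achieves both gains without modification.

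These are extremal results, and we have not measured the effect on benchmarks. A first perspective is to do so, and to design rewards that credit a heuristic for the use that others make of its nogoods. A second is to find the right form of Proposition 2 when nogoods are minimized. The answer may be quite different, since a single variable order combined with conflict analysis already captures ordered resolution [Mull *et al.*, 2020].

## Appendix: Proofs

### A.1 Basic Facts

A node is *under* $\mu$ if it is $\mu$ or a descendant of $\mu$. A node is *left of* another if they are respectively under the left and right children of some node. A state is *GAC* if all constraints and nogoods under consideration are GAC in it. The following facts are immediate from the definitions.

- **(F1)** Propagation on $D$ preserves every GAC substate of $D$.
- **(F2)** A nogood is GAC if and only if it is entailed or two of its variables are unfixed.
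- **(F3)** If a left child $\lambda$ is left of $\mu$, then $\Delta(\lambda)$ is entailed at $\mu$.
- **(F4)** A run with $f$ failures records at most $f$ nogoods and takes at most $f+n$ decisions.

For lower bounds, let $L(D)\ge1$ be the least number of leaves in a tree that refutes the state $D$ without nogoods. For the initial state, $L=\mathrm{opt}(P)+1$. A tree for $D$ can be applied to any substate by skipping the decisions already settled there, so $L$ is monotone under inclusion. If $D$ is GAC, some decision $(x,v)$ satisfies

$$L(D)=L(D\wedge x=v)+L(D\wedge x\neq v). \tag{9}$$

Our inductions on (9) are Prover–Delayer arguments [Pudlák and Impagliazzo, 2000; Beyersdorff *et al.*, 2013].

### A.2 Proof of Proposition 1

Let $\mathcal T$ be the tree of a memoryless heuristic $h$ without restarts. A set of nogoods *marks* a right child $\nu$ of $\mathcal T$ if two conditions hold. First, each of its members is $\Delta(\lambda)$ for a left child $\lambda$ left of $\nu$. Second, it contains $\Delta(\lambda)$ for each left child $\lambda$ whose sibling is on the path to $\nu$. The nogoods of a first run mark the node where it stops, so the proposition follows by induction from the next lemma.

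**Lemma 1.** *If the nogoods mark $\nu$, a run of $h$ repeats the decisions at which the path to $\nu$ goes left, and then continues the traversal of $\mathcal T$ from $\nu$. Afterwards, the nogoods mark the node where it stops. This remains true if additional nodes are made to fail, their subtrees being skipped.*

*Proof.* Let $\mu_1,\dots,\mu_p$ be the nodes where the path to $\nu$ goes left. Consider a nogood $\Delta(\lambda)$, and let $\omega$ be the node where the paths to $\lambda$ and $\nu$ separate. If $\omega$ is above $\mu_j$, the nogood is entailed at $\mu_j$ by (F3). Otherwise, it contains the variables chosen at $\mu_j$ and at $\omega$, which are distinct and unfixed at $\mu_j$. So all nogoods are GAC at every $\mu_j$.

Once the assignments of $\mu_1,\dots,\mu_{j-1}$ are made, the nogoods enforce all right edges on the path to $\mu_j$. By (F1), the run therefore passes through exactly the states of $\mu_1,\dots,\mu_p$, takes the same decisions there, and reaches $\nu$ in the same way. At $\nu$ and all later nodes of $\mathcal T$, the old nogoods are entailed by (F3), so the run follows $\mathcal T$.

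The run stops at a later node $\nu'$, whether or not subtrees are skipped. Nodes left of $\nu$ are left of $\nu'$. Each right edge on the path to $\nu'$ either lies on the path to $\nu$ or belongs to the new run, and in both cases its nogood is recorded. ∎

### A.3 Proof of Proposition 2 and Corollary 1

**The simulation.** We grow a search tree $\mathcal U$ that uses no nogoods, starting from its root. Its leaves that do not fail are *open*, and we identify them with their states. When the solver takes a decision $(x,v)$ in a state $E$, we copy this decision at each open leaf $D\subseteq E$ in which $x$ is unfixed and $v\in D(x)$.

We maintain the following invariant: *each open leaf entails all recorded nogoods, and is contained in the state of a pending node.*

An open leaf that entails the nogoods is GAC for the solver. By (F1), it is contained in the root state when a run begins. After a decision in $E$, each open leaf inside $E$ lies within $E\wedge x=v$ or $E\wedge x\ne v$. By (F1) again, it lies within the state of a child, and that child does not fail. When the run stops, the new nogoods are entailed at all pending nodes by (F3). This proves the invariant.

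At the end no node is pending, so $\mathcal U$ refutes $P$. It remains to bound the number of copies of one decision.

Fix a decision $(x,v)$, taken in state $E$ by a run of class $C$. Let $\mathcal L$ be the set of open leaves at which it is copied. A *fork* is a node of $\mathcal U$ with members of $\mathcal L$ under both children. Each fork is a copy of an earlier decision, and inherits its class. We prove two claims.

- **(A)** No fork has class $C$.
- **(B)** Under the right child of a fork, there is no fork of the same class.

**Classes of a static heuristic.** For (A), suppose that a fork of class $C$ branches on $x'$, and take $D,D'\in\mathcal L$ under its left and right children. The state $D$ fixes $x'$ and all variables before it, but not $x$. Hence $x'$ precedes $x$, and so $x'$ is fixed in $E$. But $D$ and $D'$ are contained in $E$ and disagree on $x'$, a contradiction.

For (B), consider a static class $C'\ne C$. No run of $C'$ is in progress. Write assignments as words in the variable order of $C'$. Compare words in the dictionary order induced by its value orders, where a prefix precedes its extensions. The *word* of a decision consists of the values of all preceding variables, followed by the chosen value. Let $\alpha$ be the greatest word of a decision taken so far in $C'$, say at node $\mu$.

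Every assignment $a$ in an open leaf satisfies $a\ge\alpha$. Indeed, $a$ belongs to a node that was pending at the end of the run containing $\mu$. Either this node is under $\mu$, or $\mu$ is left of it. In both cases $a\ge\alpha$, because every decision selects the first remaining value.

Now take a fork of class $C'$ with word $\gamma$. An open leaf under its left child contains an assignment $a$ that begins with $\gamma$. From $\gamma\le\alpha\le a$, it follows that $\gamma$ is a prefix of $\alpha$. Suppose that a second fork of class $C'$, with word $\gamma'$, lies under the right child. The first $|\gamma|-1$ variables are fixed there, so $|\gamma'|\ge|\gamma|$. As both words are prefixes of $\alpha$, the word $\gamma'$ extends $\gamma$. This is impossible: the state of the second fork contains an assignment beginning with $\gamma'$, but none beginning with $\gamma$.

**Classes of a single run.** Suppose that a fork copies the decision at node $\mu$ of this run. The open leaves under each child of the fork are contained in the state of the corresponding child of $\mu$. Note also that two nodes of a run have disjoint states unless one is under the other.

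If the class is $C$, the current node must then be under both children of $\mu$, which proves (A). Otherwise, the run is over. By the invariant, it ended with a pending node under the left child of $\mu$. It therefore took no decision under the right child of $\mu$, which proves (B).

**Counting.** The forks are the internal nodes of a binary tree with leaf set $\mathcal L$. By (A) and (B), each path of this tree has at most $K-1$ right edges. It has at most $n-1$ left edges, because each of them fixes a new variable and $x$ remains unfixed. By Pascal's rule, a binary tree with at most $a$ left edges and $b$ right edges on each path has at most $\binom{a+b}{b}$ leaves. Hence $|\mathcal L|\le\binom{n+K-2}{K-1}$, which proves Proposition 2.

**The corollary.** Consider a maximal sequence of consecutive runs of one memoryless heuristic, and apply Lemma 1 to $P$ together with the earlier nogoods. The sequence can be replaced by a single run that stops at the same node and takes no more decisions. Each nogood lost in this way contains one that is kept, so by (F2) later propagation is unchanged. We obtain an execution with at most $K$ runs, to which Proposition 2 applies. ∎

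### A.4 Proof of Proposition 3

The hypotheses give $g\ge w\ge16$, $K\le g$, $n\le24g$ and $12um\le2^g$.

**Size of search trees.** For a state $D$, let $e_B$ be the number of unfixed variables in block $B$. Each constraint is GAC when the block being summed has two unfixed variables. A decision lowers each $e_B$ by at most one, so induction on (9) gives

$$L(D)\ge2^{\min(e_V,e_U,e_W)-2}\quad\text{if all of (3) are entailed}, \tag{10}$$

$$L(D)\ge2^{\min(e_X,e_U,e_W)-2}\quad\text{if all of (4) are entailed}. \tag{11}$$

Let $k_i=1$ if some variable of $Y_i$ is fixed to $1$, and $k_i=e_{Y_i}$ otherwise. Put $\Pi=k_1\cdots k_r$ and

$$f(D)=\min\left\{2^{e_X-K}\,\Pi,\ \ 2^{e_X-K+e_V-2},\ \ 2^{e_U-2},\ \ 2^{e_W-2}\right\}.$$

We show that $L(D)\ge f(D)$ whenever $e_X\ge K$ and $e_V\ge2$, by induction on the number of unfixed variables. We may assume $f(D)>1$.

- If $e_X=K$, then $\Pi>1$, so some $Y_i$ has no variable fixed to $1$. Set $Y_i=0$, and complete $X$ so that $\Sigma X\equiv i\pmod K$. Monotonicity and (10) give the claim.
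- If $e_V=2$, then, as $\Pi\ge1$, we can give every $Y_i$ a one. Monotonicity and (11) give the claim, since $K\ge2$.
- Otherwise $D$ is GAC, and the induction hypothesis applies to both states in (9). A decision in a block $Y_i$ with no fixed one replaces $k_i$ by $k_i-1$ on one side and by $1$ on the other. Any other decision leaves each side with at least half of $f(D)$. In both cases, the two new values of $f$ sum to at least $f(D)$.

Since $w^r\le2^{g-2}$, the initial state gives

$$\mathrm{opt}(P)+1\ge2^{3g-K}w^r. \tag{12}$$

**The horizon.** Let $l=3g-\lfloor\log_2g\rfloor$, so that $2^{3g}/g\le2^l\le2^{3g+1}/g$. We will show that AST refutes $P$ within the first $2^{l+2}-1$ trials. By (1), these allow at most $12um\,2^{3g}\le2^{4g}$ failures. They contain at most $8m\,2^{3g}/g$ runs. By (F4), $n\le24g$ and $u\ge4$, the cost will then be at most $60um\,2^{3g}$. With (12), the gain will be at least $(w/2)^r/(240um)$, which proves the proposition because $w\ge n/(24K)$. From now on, we only consider these trials.

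**The individual trees.** For $i\in[r]$, let $\mathcal T_i$ be the tree of $h_i$ for the two constraints (4) on $Y_i$ and the two constraints on $W$. It sets $Y_i=0$, and refutes this with $2^{g-1}$ failures in $V$. It then sets the last variable of $Y_i$ to $1$, sets $V$ to zero, and enters a subtree on $W$ with $2^{12g-1}$ failures. This subtree cannot be completed within the horizon.

Let $\mathcal T_0$ be the tree of $h_0$ for the two constraints on $U$. It is a complete binary tree on $X$, with a subtree on $U$ below each assignment of $X$.

Call a run *regular* if at least two variables of $X$ are unfixed at its root. Root states only shrink, so the regular runs come first. We claim that they behave as follows.

1. For $i\in[r]$, the runs of $h_i$ traverse $\mathcal T_i$ as in Lemma 1. Their nogoods involve only $Y_i\cup V\cup W$, and contain the first two variables of $Y_i$.
2. The runs of $h_0$ traverse $\mathcal T_0$ as in Lemma 1, with additional failures only at nodes where all of $X$ is fixed. Their nogoods involve only $X\cup U$. At nodes where $X$ is not entirely fixed, all variables outside $X\cup U$ are unfixed.

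We argue by induction on the runs. For a run of $h_i$, extend each state of $\mathcal T_i$ by the root domains on $X\cup U$, and by full domains on the other blocks $Y_j$. The constraints (3) are GAC by regularity. For $j\in[r]\setminus\{i\}$, the constraints (4) on $Y_j$ and the nogoods of $h_j$ are GAC because $Y_j$ is unfixed. The constraints on $U$ and the nogoods of $h_0$ are GAC as they were at the root. So none of these affects the run, and Lemma 1 applies.

For a run of $h_0$, extend a state of $\mathcal T_0$ in which $X$ is not entirely fixed by full domains outside $X\cup U$. In (3), the values of $X$ are supported by a zero block, and the values of that block are supported by a completion of $X$ with another residue. The other constraints and the nogoods of $h_1,\dots,h_r$ are GAC as well. Once $X$ is fixed, nothing links $U$ to the other unfixed variables, so the rest of the instance can affect $X\cup U$ only by causing a failure. Lemma 1 applies again, and the claim follows.

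**Recording the nogoods $Y_i=0$.** Runs remain regular until $h_0$ has completed the left half of $\mathcal T_0$, which takes at least $2^{3g-1}$ failures. By (1), the first $K2^g$ leaves of Luby's tree are completed within $4g^2um\,2^g<2^{3g-1}$ failures. By then, each $h_i$ with $i\in[r]$ has met at least $2^g$ failures, and has recorded the nogood $Y_i=0$.

From this point on, every state that fixes $X$ fails, by (3). In a regular run of $h_0$, successive failures thus eliminate successive assignments of $X$, and there are at most $2^{3g}$ such failures overall.

**The tournaments.** Let $\mathcal S$ be the subtree of Luby's tree rooted at the second trial of layer $l-1$. It is preceded by $2^{l-1}\ge K2^g$ leaves. Suppose that all runs in $\mathcal S$ are regular and that none refutes $P$. Let $c=n-22g$.

A run of $h_0$ in $\mathcal S$ has at least four failures. The second, third and fourth are consecutive assignments of $X$, so two of them are siblings. Their parent is a terminal node of the run, where $V$, $W$ and all $Y_i$ are unfixed. Hence the sum (2) is at least $2^{14g+c}$.

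For $i\in[r]$, a terminal node in a run of $h_i$ in $\mathcal S$ fixes $Y_i$, $V$ and all but two variables of $W$. Hence the sum (2) is at most $2^{4g}\cdot2^{9g+c}$.

It follows that $h_0$ wins every match it plays in $\mathcal S$. Any $2K$ consecutive leaves include $h_0$, so $h_0$ is played at all trials of $\mathcal S$ in layers $\kappa,\dots,l-1$, where $\kappa=\lceil\log_2(2K)\rceil$. Since $g\ge16$, we have $l-\kappa>2g$. So $h_0$ meets more than $2g\cdot2^{l-1}\ge2^{3g}$ failures in $\mathcal S$, a contradiction.

By the end of $\mathcal S$, either $P$ is therefore refuted, or at most one variable of $X$ is unfixed at the root. In the latter case, the next run of $h_0$ refutes $P$ with at most two failures. Such a run occurs among the next $2K$ leaves, hence within the horizon. ∎

### A.5 Proof of Proposition 4

**Size of search trees.** Let $F\subseteq\{3,\dots,N\}$ with $|F|\ge2$. An *$F$-state* has the following form.

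- For $i\in F$, the domains of $x_i$ and $y_i$ are $\{0,1\}$, and that of $p_i$ is $[i-1]$.
- There is a possibly empty chain $c_1>\dots>c_k>\max F$ of zero blocks, with $s=c_1$ and $p_{c_j}=c_{j+1}$ for $j<k$. The *last pointer* is $p_{c_k}$, or $s$ if the chain is empty. Its domain consists of the two largest elements of $F$, called the *candidates*.
- All other variables are fixed. In the remaining blocks, $x_i$ and $y_i$ belong to $\{0,1\}$ and are not both zero.

Every $F$-state is GAC. In a constraint with premise $Z_i$, for $i\in F$, any value is supported by setting $x_i$ or $y_i$ to $1$. In a constraint linking the last pointer to a candidate, that pointer value is supported by zeros, and all other values are supported by the other candidate. The remaining constraints are entailed.

We show by induction that $L\ge2^{\lfloor|F|/2\rfloor}$ for $F$-states. For $|F|\le3$, this follows from (9). For $|F|\ge4$, it suffices to find, on each side of any decision, an $F'$-state with $|F|-2\le|F'|<|F|$.

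If the decision concerns a block $i\in F$, fix this block consistently with the decision and with $Z_i$ false. If $i$ is not a candidate, we are done. Otherwise, let $j$ be the other candidate. Fix the last pointer to $j$, set $x_j=y_j=0$, and restrict $p_j$ to the two largest elements of $F\setminus\{i,j\}$. If the decision concerns the last pointer, each side fixes it to a candidate $j$. Fix the other candidate block to nonzero values, and proceed in the same way.

Taking $F=\{3,\dots,N\}$ gives $\mathrm{opt}(P)+1\ge2^{\lfloor N/2\rfloor-1}$.

**Stages of the execution.** Say that block $i$ is *learned* if propagation fails on every state that entails $Z_i$. A learned block remains learned, and block $1$ is learned from the start.

For $2\le i\le N$, let $R_i$ be obtained from the initial state by imposing $s\ge i$ and removing $d$ from $x_j$ and $y_j$ for $j\le i$. The constraints (6)–(8) are GAC in $R_i$. The variables $x_j,y_j$ with $j\le i$ have $d$ values, and all others have more.

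We claim that, as long as some block is unlearned and at most $d-2$ failures have occurred, each run starts at some *stage* $i\in\{2,\dots,N\}$. This means that the blocks below $i$ are learned, that $\{s=j\}$ is recorded for $2\le j<i$, and that every other nogood has one of the following types.

- **(a)** It contains an assignment to $s$ and an assignment to $z$.
- **(b)** It contains $x_j=0$ and $y_j=v$, for some $j\le i$ and $v\ne0$.
- **(c)** It equals $\{x_j=0,y_j=0\}$ or $\{x_j=0,y_j=0,p_j=k\}$, for some $j\le i$.

The first run starts at stage $2$. At stage $i$, the root state is $R_i$ by (F2).

Let $Q$ be the set of $k\in[i-1]$ for which $\{x_i=0,y_i=0,p_i=k\}$ is not recorded. Suppose that block $i$ is unlearned. Then $\{x_i=0,y_i=0\}$ is not recorded, and $|Q|\ge2$ because the lower blocks are learned. The state

$$G_i(Q)=R_i\wedge Z_i\wedge(p_i\in Q)$$

is then GAC. For the constraints, this follows from $|Q|\ge2$. Nogoods of types (b) and (c) with $j=i$ are entailed, and all other non-unary nogoods have two unfixed variables.

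The state remains GAC if we also fix $s=i$ and restrict $z$ to any nonempty set of values that occur in no nogood, since the nogoods of type (a) are then entailed. We call such a substate a *witness* for $i$.

**A run of `lex`.** The run first tries $s=i$. If block $i$ is learned, this fails, and the right child is $R_{i+1}$. This continues until the run stops or reaches the first unlearned block $i'$. The conditions of stage $i'$ then hold, except that the new unary nogoods are not yet recorded.

The node $s=i'$ contains a witness for $i'$. By (F4), at most $d-2$ values of $z$ occur in nogoods or are refuted in this run. So this node and its successive right descendants do not fail, and leave $z$ unfixed. The heuristic branches on $z$ at each of them. All new nogoods are therefore of type (a), apart from the unary nogoods for the values of $s$ just refuted.

The claim is thus preserved. Moreover, *if block $i$ is learned, a run of `lex` increases the stage.*

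**A run of `dom`.** The run first tries $x_i=0$. Let $Y$ be the set of values $v<d$ for which $\{x_i=0,y_i=v\}$ is not recorded. By (F4), $|Y|\ge2$. If $0\notin Y$, then block $i$ is learned, so $i<N$. Propagation yields

$$R_i\wedge(x_i=0)\wedge(y_i\in Y)\ \text{ if }0\in Y,\qquad R_{i+1}\wedge(x_i=0)\wedge(y_i\in Y)\ \text{ otherwise}.$$

Indeed, these removals are forced by the nogoods, (6) and (8). In the resulting state the constraints are GAC, and so are the nogoods, by (F2), since only $x_i$ is fixed.

In the first case, $y_i$ has a smallest domain and wins any tie. In the second, it is the only unfixed variable with fewer than $d$ values. So `dom` branches on $y_i$. The right child has the same form, with one value fewer in $Y$, and the bound on failures keeps $|Y|\ge2$. Every new nogood therefore contains $x_i=0$ and an assignment $y_i=v$. When $v\ne0$, it has type (b).

If block $i$ is learned, the node $y_i=0$ is absent or fails at once. Otherwise, it is visited first and has state $G_i(Q)$. There, $p_i$ has the smallest domain, and each of its values fails at once because the lower blocks are learned. In either case, the new nogoods with $v=0$ have type (c).

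The claim is thus preserved. Moreover, *if block $i$ is unlearned, a run of `dom` shrinks $Q$ or makes block $i$ learned*, unless it refutes $P$.

**Cost.** Each group of two leaves of Luby's tree plays both heuristics. By the two statements in italics, at most $N$ groups are needed per stage. Hence, after $N^2$ groups, all blocks are learned or $P$ is refuted. By (1), this takes $O(umN^2\log N)$ failures. For large $N$, this is at most $d-2$, so the claim applies throughout.

Afterwards, every state that fixes $s$ fails, by (6). Each run of `lex` then refutes $P$ or permanently removes a value of $s$, so $N+d$ further groups suffice. In total, there are $O(N^3)$ runs and $O(N^3\log N)$ failures. By (F4), the cost is $O(n^4)$. ∎
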